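# Gaussian latent variable approximations of dense Ising distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated binary data are commonly modeled either by an Ising distribution or by spins that respond independently to a Gaussian input, as in the Cox and dichotomized Gaussian distributions. This article determines when the first model can be replaced by the second, for $N$ spins whose coupling matrix $J$ has bounded operator norm and uniformly small entries, and whose external fields have bounded mean square. No high temperature assumption is made. If $\operatorname{tr}J^2=o(N)$, an explicit Cox distribution is within relative entropy $o(N)$ of the Ising distribution, in both directions. If $\operatorname{tr}J^2$ is of order $N$, every model with Gaussian input and nondecreasing response functions is exponentially singular with respect to the Ising distribution, and lies at extensive Hamming distance from it. Thus the replacement is valid exactly in the naive mean field domain, and it fails throughout the paramagnetic phase of the Sherrington–Kirkpatrick model. For that model, at zero field and small inverse temperature $\beta$, the least variational free energy excess per spin is of order $\beta^8$. This order is attained by a Cox distribution, whereas every dichotomized Gaussian has an excess of order at least $\beta^6$.

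## 1. Introduction

Two families of distributions dominate the modeling of correlated binary variables, notably in neuroscience [2–5]. The first is the Ising distribution on $s\in\{-1,1\}^N$,
$$P(s)=\frac{e^{H(s)}}{Z},\qquad H(s)=h^\top s+\tfrac12 s^\top Js, \tag{1}$$
where $J$ is symmetric. I take its diagonal to be zero. This distribution has the largest entropy compatible with its means and covariances, but it is hard to sample.

In the second family, one draws $r\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive semidefinite, and then draws the spins independently with
$$\mathrm E(s_i\mid r)=f_i(r_i). \tag{2}$$
I call (2) a *Gaussian input distribution* when each *link* $f_i:\mathbb R\to[-1,1]$ is nondecreasing. The choice $f_i=\tanh$ gives the Cox distribution, and $f_i=\operatorname{sign}$ gives the dichotomized Gaussian. Some restriction on the links is necessary, since arbitrary functions of one shared Gaussian variable produce every distribution.

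Wohrer [1] asked when an Ising distribution can be replaced by a Cox distribution. He observed that (1) has the form (2), with links $\tanh$ and a non-Gaussian latent field. From weak coupling expansions and numerical comparisons of covariances, he proposed that the replacement works precisely in the "mean field domain", meaning the domain of the adaptive TAP method [6]. This includes the paramagnetic phase of the Sherrington–Kirkpatrick (SK) model.

Other comparisons of the two families have concerned particular data [4], exchangeable populations [5], or approximate entropy guarantees for Gaussian rounding [7]. Recent work bounds the information that a latent variable must carry [8]. This does not settle the question here, because an $N$-dimensional input can carry extensive information. I know of no earlier lower bound that holds over all inputs $(\mu,\Sigma)$.

This article answers Wohrer's question for the whole distribution, at the scale of the free energy. Suppose that $\|J\|$ and $|h|^2/N$ are bounded and that $\max|J_{ij}|\to0$. Then a Gaussian input distribution can approximate $P$ with relative entropy $o(N)$ **if and only if $\operatorname{tr}J^2=o(N)$**. This is the condition under which Basak and Mukherjee proved that the *naive* mean field free energy is correct [9]. So there is a sharp criterion of the kind Wohrer proposed, but the domain is smaller. It excludes the SK model, and the Hopfield model with extensively many patterns, at every fixed $\beta>0$.

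Section 2 gives two properties of the Ising local field. Section 3 states the criterion and proves its sufficiency, and Section 4 proves its necessity. Section 5 finds the order of the best approximation for the SK model at weak coupling.

## 2. The Ising local field

I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $d$ for the Hamming distance. The $i$th row of $J$ is $J_i$, and $s^j$ is $s$ with spin $j$ reversed. The letter $G$ denotes a standard normal variable, and $\mathcal B_r$ is the product distribution with means $\tanh r_i$.

The standing assumption is that, for some $B\ge1$,
$$\|J\|\le B,\qquad |h|\le B\sqrt N. \tag{3}$$
Put $\omega=\max|J_{ij}|$. The *local field* is $u(s)=h+Js$. Under (3), $|J_i|\le B$ and $|u|\le 2B\sqrt N$. In Sections 2–4, $C$ denotes constants depending only on $B$ and on the parameter $\varepsilon$ introduced below.

### The hyperbolic tangent rule

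Under $P$, the mean of $s_i$ given the other spins is $\tanh u_i$. This rule can be tested on one sample. Let $\Phi$ be the set of $C^2$ functions with $|\varphi|,|\varphi'|,|\varphi''|\le1$.

**Lemma 1.** *Assume (3). Let $T(s)=N^{-1}\sum_i w_i(s_i,u_i(s))$, where each $w_i(\pm1,\cdot)$ and its first two derivatives are bounded by $5$. Then*
$$|T(s)-T(s')|\le 20B\sqrt{d(s,s')/N},\qquad \sum_j\big(T(s^j)-T(s)\big)^2\le C/N. \tag{4}$$
*If $w_i(s_i,u)=(s_i-\tanh u)\varphi_i(u)$ with $\varphi_i\in\Phi$, then $\mathrm E_PT=0$ and $P(T\ge t)\le e^{-Nt^2/C}$ for $t\geq0$.*

*Proof.* The first bound follows from $|u(s)-u(s')|\le2B\sqrt{d(s,s')}$ and Cauchy–Schwarz. For the second, let $w'$ be the vector of derivatives $\partial_uw_i(s_i,u_i)$. Taylor's formula gives
$$N\big(T(s^j)-T(s)\big)=-2s_j(Jw')_j+O(1+|J_j|^2),$$
and $|Jw'|\le5B\sqrt N$.

For the last claim I use Chatterjee's inequality [10, Theorem 1.5]. Let $(s,s')$ be exchangeable, $F$ antisymmetric and $T=\mathrm E(F\mid s)$. If $\frac12\mathrm E(|(T(s)-T(s'))F|\mid s)\le v$, then $T$ is centered and $P(T\ge t)\le e^{-t^2/2v}$.

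Obtain $s'$ by resampling a uniformly chosen spin $j$ given the others, and put $F=(s_j-s'_j)\varphi_j(u_j)$. This is antisymmetric because $u_j$ does not depend on $s_j$, and $\mathrm E(F\mid s)=T$. By (4), $N^{-1}\sum_j|T(s^j)-T(s)|\le C/N$, so $v=C/N$ is admissible. ∎

### Fluctuations of the local field

For a set of sites $I$, let $x_I$ be the restriction of a vector $x$ to $I$.

**Lemma 2.** *Assume (3), and let $\varepsilon>0$. There are $\kappa,b>0$, depending only on $B,\varepsilon$, such that whenever $\sum_{i\in I}|J_i|^2\ge\varepsilon N/2$ and $a\in\mathbb R^N$,*
$$P\big(|(u-a)_I|\le2\sqrt{\kappa N}\big)\le Ce^{-bN}.$$

*Proof.* I use the latent field of [1] (see also [11]). Put $\tilde J=J+2B\,\mathrm{Id}$. Given $s\sim P$, draw $r\sim\mathcal N(h+\tilde Js,\tilde J)$. The law of $s$ given $r$ is then $\mathcal B_r$.

Outside an event of probability $e^{-N/2}$, we have $|r|\le8B\sqrt N$. Then at most $\varepsilon N/(4B^2)$ coordinates have $|r_j|>M_1:=16B^2/\sqrt\varepsilon$. Consequently $Y=|(u-a)_I|$ satisfies
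$$\mathrm E(Y^2\mid r)\ge\sum_{i\in I}\sum_jJ_{ij}^2\operatorname{sech}^2r_j\ge\tfrac14\varepsilon N\operatorname{sech}^2M_1=:16\kappa N.$$

The function $Y$ is convex and $B$-Lipschitz in $s$. By Talagrand's inequality [12], given $r$ it deviates from its median by $t$ with probability at most $4e^{-t^2/16B^2}$. The median is therefore at least $4\sqrt{\kappa N}-C$, and the claim follows. ∎

## 3. Cox approximations to the Ising distribution

### An explicit Cox distribution

Let $S(m)$ be the entropy of the product distribution with means $m$. Let $m^*$ maximize the naive mean field functional $H(m)+S(m)$ on $[-1,1]^N$. It satisfies $m^*=\tanh(h+Jm^*)$.

**Theorem 1.** *Let $h$ and $J\ne0$ be arbitrary, and put $D=\sqrt{N\operatorname{tr}J^2}$. The Cox distribution $Q$ with $\mu=h+Jm^*$ and $\Sigma=(2N/D)J^2$ satisfies*
$$\mathrm{KL}(P\|Q)\le2D+\tfrac12\operatorname{tr}J^2,\qquad \mathrm{KL}(Q\|P)\le(3+\|J\|)D+\tfrac12\operatorname{tr}J^2.$$

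*Proof.* For every $r$,
$$\mathrm{KL}(\mathcal B_r\|P)=\log Z-H(\tanh r)-S(\tanh r).$$
The minimum $K_*\ge0$ of this expression is attained at $r=\mu$. Put $u=u(s)$ and $m=\tanh u$. Expanding $H(m)$ around $s$ gives
$$\log P(s)-\log\mathcal B_u(s)=-\mathrm{KL}(\mathcal B_u\|P)-\tfrac12(s-m)^\top J(s-m). \tag{5}$$

For $j\ne k$, condition on all spins but $j$. Reversing $s_j$ changes $m_k$ by at most $2|J_{jk}|$, so
$$|\mathrm E_P(s_j-m_j)(s_k-m_k)|\le|J_{jk}|.$$
Hence the mean of (5) is at most $-K_*+\frac12\operatorname{tr}J^2$.

Next, change the mean of $r$ from $\mu$ to $u$ and apply Jensen's inequality. The Hessian of $r\mapsto\log\mathcal B_r(s)$ is bounded below by $-\mathrm{Id}$, and $u-\mu=J(s-m^*)$. Therefore
$$\log Q(s)\ge\log\mathcal B_u(s)-\tfrac12\operatorname{tr}\Sigma-\frac{D}{4N}|s-m^*|^2\ge\log\mathcal B_u(s)-2D.$$
Together these give
$$\mathrm{KL}(P\|Q)+K_*\le2D+\tfrac12\operatorname{tr}J^2. \tag{6}$$

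For the other direction, put $m=\tanh r$ and expand $H$ around $m^*$:
$$\mathrm{KL}(\mathcal B_r\|P)=K_*+\mathrm{KL}(\mathcal B_r\|\mathcal B_\mu)-\tfrac12(m-m^*)^\top J(m-m^*)\le K_*+\tfrac12(1+\|J\|)|r-\mu|^2.$$
Average over $r$, using convexity of relative entropy, $\operatorname{tr}\Sigma=2D$, and (6). ∎

For bounded $\|J\|$, the bound on $K_*$ in (6) has the order already obtained by Augeri [13]. Approximation by mixtures of product distributions in this regime is also known [14]. The point of Theorem 1 is that the mixing law can be a single explicit Gaussian.

### The converse

The main result is that no choice of input or links succeeds outside this regime.

**Theorem 2.** *For every $B\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. Assume (3), $\omega\le c$ and $\operatorname{tr}J^2\ge\varepsilon N$. Then, for every Gaussian input distribution $Q$, there is a set $A\subset\{-1,1\}^N$ such that*
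$$P(A)\ge1-e^{-cN},\qquad Q\big(d(s,A)\le cN\big)\le e^{-cN}.$$

The parameters of $Q$ may depend on $(h,J)$ in any way. No bound is placed on $\mu$, on $\Sigma$, or on the slopes of the links.

**Corollary.** *Consider a sequence of Ising distributions with $N\to\infty$, satisfying (3) with fixed $B$, and with $\omega\to0$. The following are equivalent.*

1. $\operatorname{tr}J^2=o(N)$.
2. *There are Cox distributions $Q$ with $\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=o(N)$.*
3. *There are mixtures $Q$ of $e^{o(N)}$ Gaussian input distributions such that $\mathrm{KL}(P\|Q)=o(N)$, or $\mathrm{KL}(Q\|P)=o(N)$, or $\mathrm E\,d(s,s')=o(N)$ for some coupling of $P$ and $Q$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that $\operatorname{tr}J^2\ge\varepsilon N$ along a subsequence. Intersect the sets given by Theorem 2 for the components of the mixture. The resulting set satisfies $P(A^c)\le e^{-cN/2}$ and $Q(d(s,A)\le cN)\le e^{-cN}$. Data processing for the event $A$ bounds both relative entropies below by a multiple of $N$. Moreover, any coupling has $d(s,s')>cN$ with probability tending to one. So statement 3 fails. ∎

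## 4. Outside the naive mean field domain

The obstruction can be described simply. If the input has bounded covariance and the links are smooth, then $u_i$ is almost jointly Gaussian with the input of spin $i$. The mean of $s_i$ given $u_i$ is then a Gaussian smoothing of a bounded function, which is an entire function. But the Ising rule requires $\tanh$, which has poles. The proof must reduce arbitrary inputs to this situation, and exclude the case where the smoothing degenerates.

### Reduction to regular inputs

Call a Gaussian input distribution *$(K,L)$-regular* if its input $g$ is centered with unit variances, its covariance has norm at most $K$, and its links are $C^2$ with $|f_i'|,|f_i''|\le L$.

**Lemma 3.** *Let $\delta,\eta\in(0,\frac12)$, and let $Q$ be a Gaussian input distribution with $\Sigma$ positive definite. Then $Q$ is a mixture of at most*
$$\exp\Big(2\eta N\log\frac5{\delta\eta}\Big) \tag{7}$$
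*distributions $Q_k$ with the following property. There are $(1/\eta,C_0/\delta^2)$-regular distributions $Q_k^\pm$, with $C_0$ universal, and a coupling of $Q_k^-,Q_k,Q_k^+$ in which*
$$s_i^-\le s_i\le s_i^+,\qquad \mathrm E(s_i^+-s_i^-)\le3\delta\quad\text{for all }i.$$

*Proof.* I first rescale the input, in the spirit of Forster's isotropic position [15]. For $X=\operatorname{diag}(x_1,\dots,x_N)$, put $\Gamma=e^{X/2}\Sigma e^{X/2}$. The function $\log\det(\mathrm{Id}+\Gamma)-\eta\sum_ix_i$ is at least
$$\sum_i\big[\log(1+\lambda_{\min}(\Sigma)e^{x_i})-\eta x_i\big],$$
so it attains its minimum. At a minimizer,
$$\big(\Gamma(\mathrm{Id}+\Gamma)^{-1}\big)_{ii}=\eta\quad\text{for all }i.$$

Taking the trace shows that $\Gamma$ has at most $2\eta N$ eigenvalues above $1$. Let $\Gamma'$ be $\Gamma$ with those eigenvalues replaced by $1$. Then $\Gamma-\Gamma'$ is positive semidefinite, of rank at most $2\eta N$. Also $\Gamma(\mathrm{Id}+\Gamma)^{-1}\preceq\Gamma'\preceq\mathrm{Id}$, so the correlation matrix of $\Gamma'$ has norm at most $1/\eta$.

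Undoing the scaling, we can write
$$r_i=\mu_i+z_i+\sigma_ig_i,\qquad\sigma_i>0.$$
Here $z$ is Gaussian and lies in a subspace of dimension at most $2\eta N$. The vector $g$ is independent of $z$, has unit variances, and has covariance of norm at most $1/\eta$.

The function $M_i(z_i)=\mathrm Ef_i(\mu_i+z_i+\sigma_iG)$ is continuous and nondecreasing. Classify $z$ according to the vector $(\lfloor M_i(z_i)/\delta\rfloor)_i$. This vector is determined by at most $n=3N/\delta$ affine inequalities. In dimension at most $p\le n$, such inequalities have at most $(en/p)^p$ truth patterns. Taking $p=2\eta N$ gives (7). Let $Q_k$ be the law of $s$ given that $z$ is in class $k$.

Let $\bar f_i^+(x)$ and $\bar f_i^-(x)$ be the supremum and infimum of $f_i(\mu_i+z_i+\sigma_ix)$ over this class. Monotone convergence gives $\mathrm E(\bar f_i^+-\bar f_i^-)(G)\le\delta$. Fix a smooth probability density $\varrho$ supported in $[0,1]$, and put
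$$f_i^\pm(x)=\int\bar f_i^\pm(x\pm\delta t)\varrho(t)\,dt.$$
These links still enclose all links of the class, and their first two derivatives are bounded by $C_0/\delta^2$.

Any nondecreasing $f$ with values in $[-1,1]$ satisfies $\mathrm Ef(G+\delta)-\mathrm Ef(G)\le2\delta/\sqrt{2\pi}\le\delta$, and likewise for a shift by $-\delta$. Hence $\mathrm E(f_i^+-f_i^-)(G)\le3\delta$. To couple the three distributions, use the same $g$ and the same independent uniform variables on $[-1,1]$, and set a spin to $+1$ when its link exceeds its uniform variable. ∎

Singular covariances need no separate treatment. If $\Sigma_{ii}=0$, replace $f_i$ by the constant $f_i(\mu_i)$. Then $Q$ is the limit of the distributions with covariance $\Sigma+t\,\mathrm{Id}$ as $t\downarrow0$, because monotone functions have only countably many discontinuities. The conclusion of Theorem 2 passes to this limit, since there are finitely many sets $A$. So do lower bounds on $\mathrm{KL}(Q\|P)$.

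### The local field under a regular input

**Lemma 4.** *Let $Q$ be $(K,L)$-regular.*

*(a) If $\Psi$ is 1-Lipschitz for the Hamming distance, then*
$$Q(|\Psi-\mathrm E\Psi|\ge tN)\le2e^{-2t^2N/(1+KL^2)}.$$

*(b) Assume (3). Let $(G,W_i)$ be the Gaussian pair with the same mean and covariance as $(g_i,u_i)$. The bounded Lipschitz distance between the two pairs tends to $0$ as $\omega\to0$, uniformly over everything except $B,K,L$.*

The proof is in Appendix A.

Now let $G'$ be an independent copy of $G$, and let $W=a+\rho G+\tau G'$ with $\tau\ge0$. For a link $f$, define
$$\Delta=\sup_{\varphi\in\Phi}\mathrm E\big[(f(G)-\tanh W)\varphi(W)\big],\qquad \nu=1-\mathrm Ef(G)^2.$$
The number $\Delta$ measures the violation of the hyperbolic tangent rule, and $\nu$ measures the noise in the response.

**Lemma 5.** *Let $M,\kappa,\tau_0>0$, and put $\nu_0=\frac12\operatorname{sech}^2(2M)$. There is $\gamma_0>0$ such that, if $\mathrm EW^2\le M^2$ and $\Delta\le\gamma_0$, then $\tau<\tau_0$ and at least one of the inequalities $\operatorname{Var}W<\kappa$, $\nu>\nu_0$ holds.*

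*Proof.* Give the links the topology of $L^2(\mathcal N(0,1))$. By Helly's selection theorem, the quadruples $(a,\rho,\tau,f)$ with $\mathrm EW^2\le M^2$ that violate the conclusion form a compact set. The function $\Delta$ is nonnegative and lower semicontinuous. It is therefore enough to show that it does not vanish on this set.

If $\Delta=0$, then $\mathrm E(f(G)\mid W)=\tanh W$. Suppose that $\tau>0$. Given $W=w$, the variable $G$ is normal, with mean affine in $w$ and a fixed positive variance. Thus $\mathrm E(f(G)\mid W=w)$ extends to an entire function $E(w)$. Since $W$ has full support, $E(w)\cosh w=\sinh w$ on $\mathbb R$, and hence on $\mathbb C$. This fails at $w=\mathrm i\pi/2$.

So $\tau=0$. If $\operatorname{Var}W\ge\kappa$, then $\rho\ne0$ and $f(G)=\tanh W$. Chebyshev's inequality then gives $\nu=\mathrm E\operatorname{sech}^2W\ge\frac34\operatorname{sech}^2(2M)>\nu_0$. ∎

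### Separating one regular distribution

In the next statement, it is essential that $\gamma$ and $b$ do not depend on $K$ and $L$.

**Proposition.** *Given $B$ and $\varepsilon$, there are $\gamma\in(0,1)$ and $b,C>0$ with the following property. For all $K,L$ there is $\omega_0>0$ such that, if (3) holds, $\omega\le\omega_0$ and $\operatorname{tr}J^2\ge\varepsilon N$, then every $(K,L)$-regular $Q$ admits a set $A_Q$ with*
$$P(A_Q^c)\le Ce^{-bN},\qquad \mathrm E_Q\,d(s,A_Q)\ge\gamma N.$$

*Proof.* Take $\kappa$ from Lemma 2, and put
$$\theta=\frac{\varepsilon}{16B^2},\qquad M=\frac{2B}{\sqrt\theta},\qquad\tau_0^2=\frac{\varepsilon\nu_0}4,$$
where $\nu_0=\frac12\operatorname{sech}^2(2M)$. Take $\gamma_0$ from Lemma 5. Let $a_i,\rho_i,\tau_i,\nu_i,\Delta_i$ be the quantities associated with $(G,W_i)$ and $f_i$.

Since $\tau_i^2=\operatorname{Var}(u_i-\rho_ig_i)$, conditioning on $g$ gives
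$$\tau_i^2\ge\sum_jJ_{ij}^2\nu_j. \tag{8}$$

*First case: at least $\theta N$ sites have $\Delta_i>\gamma_0$.* At each such site, choose $\varphi_i\in\Phi$ witnessing this inequality. At the other sites put $\varphi_i=0$. Let $T$ be the statistic in the last part of Lemma 1.

Because $J_{ii}=0$, the variables $s_i$ and $u_i$ are independent given $g$. Thus $s_i$ can be replaced by $f_i(g_i)$ in the mean of the $i$th summand. For $\omega_0$ small enough, Lemma 4(b) gives $\mathrm E_QT\ge\theta\gamma_0/2$.

Let $A_Q=\{T\le\theta\gamma_0/4\}$. Lemma 1 bounds $P(A_Q^c)$, and gives
$$T(s)\le\theta\gamma_0/4+20B\sqrt{d(s,A_Q)/N}.$$
Taking expectations, $\mathrm E_Qd(s,A_Q)\ge(\theta\gamma_0/80B)^2N$.

*Second case: fewer than $\theta N$ sites have $\Delta_i>\gamma_0$.* Since $|u|^2\le4B^2N$, at most $\theta N$ sites have $\mathrm Eu_i^2>M^2$. Call a site exceptional if either inequality holds. By Lemma 5, all other sites have $\tau_i<\tau_0$. They split into a set $I$ where $\operatorname{Var}u_i<\kappa$ and a set $I'$ where $\nu_i>\nu_0$.

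Use the symmetry of $J$, and apply (8) to the rows that are not exceptional:
$$\sum_{j\in I'}|J_j|^2=\sum_i\sum_{j\in I'}J_{ij}^2\le2\theta B^2N+\frac{\tau_0^2}{\nu_0}N.$$
The exceptional sites contribute at most $2\theta B^2N$ to $\operatorname{tr}J^2$. It follows that $\sum_{i\in I}|J_i|^2\ge\varepsilon N/2$.

Put $Y=|(u-a)_I|/\sqrt N$ and $A_Q=\{Y>2\sqrt\kappa\}$. Lemma 2 bounds $P(A_Q^c)$. On the other hand, $\mathrm E_QY\le\sqrt\kappa$, while
$$Y(s)\ge2\sqrt\kappa-2B\sqrt{d(s,A_Q)/N}.$$
Hence $\mathrm E_Qd(s,A_Q)\ge\kappa N/4B^2$. ∎

### Proof of Theorem 2

Take $\gamma$ and $b$ from the Proposition. Put $\delta=\gamma/4$, and choose $\eta$ so small that (7) is at most $e^{bN/2}$. These choices fix $K=1/\eta$ and $L=C_0/\delta^2$, and hence $\omega_0$.

Apply Lemma 3 to $Q$, and let $A$ be the intersection of the sets $A_{Q_k^-}$. Then $P(A^c)\le Ce^{-bN/2}$.

Fix $k$, and consider the coupling of Lemma 3. The mean of $d(s^-,A)$ is at least $4\delta N$. Also,
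$$d(s,s^-)\le\tfrac12\sum_is_i^+-\tfrac12\sum_is_i^-,$$
and the right side has mean at most $3\delta N/2$. Apply Lemma 4(a) to $d(s^-,A)$ and to each of the two sums. Outside an event of probability $6e^{-c'N}$, with $c'=c'(B,\varepsilon)>0$, we obtain
$$d(s^-,A)>3\delta N,\qquad d(s,s^-)\le2\delta N.$$
Averaging over $k$ gives $Q(d(s,A)\le\delta N)\le6e^{-c'N}$.

Finally, $\varepsilon N\le\operatorname{tr}J^2\le\omega^2N^2$, so $\omega\le c$ forces $N\ge\varepsilon/c^2$. A small enough $c$ therefore absorbs the prefactors. ∎

## 5. Weak couplings

In the zero-field SK model, $h=0$ and the $J_{ij}$, $i<j$, are independent $\mathcal N(0,\beta^2/N)$. With probability tending to one, $\|J\|\le3\beta$, $\omega=o(1)$ and $\operatorname{tr}J^2\sim\beta^2N$. So Theorem 2 applies at every $\beta>0$.

I now find the size of $\mathrm{KL}(Q\|P)$, which is the excess of the variational free energy of $Q$, when $\beta$ is small. In this section and in Appendices B and C, the constants $c,C$ are universal.

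**Theorem 3.** *There are $\beta_0,c,C>0$ such that, for each fixed $\beta\in(0,\beta_0]$, the zero-field SK model has the following properties with probability tending to one.*

*(a) Some Cox distribution satisfies $\mathrm{KL}(Q\|P)\le C\beta^8N$.*

*(b) Every Gaussian input distribution satisfies $\mathrm{KL}(Q\|P)\ge c\beta^8N$.*

*(c) Every dichotomized Gaussian with positive definite $\Sigma$ satisfies $\mathrm{KL}(Q\|P)\ge c\beta^6N$.*

Part (b) is proved below, and parts (a) and (c) in Appendices B and C.

### Two entropy inequalities

If $\|J\|\le1/4$, the Glauber dynamics satisfies a modified logarithmic Sobolev inequality [16, Theorem 12]. For positive $F$,
$$\operatorname{Ent}_PF\le C\sum_j\mathrm E_P\operatorname{Cov}_j(F,\log F),$$
where $\operatorname{Cov}_j$ is the covariance given all spins but $j$. Two Bernoulli laws whose log-odds differ by $t$ have symmetrized relative entropy at most $t^2/4$. Therefore, for $Q\propto e^WP$,
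$$\mathrm{KL}(Q\|P)\le C\,\mathrm E_Q\sum_j\big(W(s^j)-W(s)\big)^2. \tag{9}$$
Herbst's argument and the entropy variational principle then give, for every function $T$ and every distribution $Q$,
$$|\mathrm E_QT-\mathrm E_PT|^2\le C\,\mathrm{KL}(Q\|P)\max_s\sum_j\big(T(s^j)-T(s)\big)^2. \tag{10}$$

### The law of the SK local field

Put $x=Js/\beta$. For $\beta<1$ and each fixed even, bounded, Lipschitz function $\varphi$,
$$\frac1N\sum_i\mathrm E_P\varphi(x_i)\longrightarrow\mathrm E\varphi(G+\beta)\quad\text{in probability}. \tag{11}$$
This law of the local field is known [17, 18], and the following argument is included for completeness.

Reweight the disorder by $Z/\mathrm EZ$. Then $s$ is uniform and, given $s$, the couplings are independent $\mathcal N(\beta^2s_is_j/N,\beta^2/N)$. The variables $s_ix_i$ are jointly Gaussian, with means $\beta(1-1/N)$, variances $1-1/N$ and covariances $1/N$. Hence $N^{-1}\sum_i\varphi(x_i)$ converges in $L^2$ to the right side of (11). For $\beta<1$, the ratio $Z/\mathrm EZ$ converges in law to a positive variable [19], so the reweighting can be removed.

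### Proof of Theorem 3(b)

Let $\delta$ be a small multiple of $\beta^8$, to be fixed below. Choose $\eta$ so that (7) is at most $e^{\delta N}$. Apply Lemma 3, and put $\chi_k=\delta+\mathrm{KL}(Q_k\|P)/N$. The chain rule gives
$$\mathrm{KL}(Q\|P)/N\ge\min_k\chi_k-2\delta. \tag{12}$$

The deterministic bounds (4), and Lemma 4(b), apply to $J/\beta$ with $B=3$. Let $T$ be any statistic of Lemma 1 with $x$ in place of $u$. Use (10) to compare $P$ with $Q_k$, and the coupling to compare $Q_k$ with $Q_k^-$. This gives
$$|\mathrm E_{Q_k^-}T-\mathrm E_PT|\le C\sqrt{\chi_k},\qquad |\mathrm E_{Q_k^-}x|^2\le C\chi_kN. \tag{13}$$
For the second bound, apply (10) to linear functions and use $\mathrm E_Ps=0$.

Now put $q=e^{-1/2}\cos\beta$, and take $T=N^{-1}\sum_i\varphi(x_i)$ with
$$\varphi(x)=\cos2x-4q^3\cos x+3q^4.$$
By (11),
$$\mathrm E_PT\longrightarrow e^{-2}(\cos2\beta-\cos^4\beta)=-e^{-2}\sin^4\beta.$$
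For any Gaussian variable $a+\sigma G$, writing $p=e^{-\sigma^2/2}$, we have instead
$$\mathrm E\varphi(a+\sigma G)\ge p^4-4q^3p+3q^4-2a^2\ge-2a^2,$$
by convexity of the fourth power.

Lemma 4(b) and (13) thus give $\mathrm E_{Q_k^-}T\ge-C\chi_k-o(1)$, uniformly in $Q$ and $k$. It follows that
$$\sin^4\beta\le C(\sqrt{\chi_k}+\chi_k)+o(1).$$
So $\chi_k\ge c_1\beta^8$ for large $N$, with $c_1$ universal. Take $\delta=c_1\beta^8/4$ in (12). ∎

## 6. Discussion

Under (3), and for uniformly small couplings, Gaussian input distributions approximate the Ising distribution at the extensive scale exactly when $\operatorname{tr}J^2=o(N)$. Three consequences concern the questions raised in [1].

First, the diagonal of $J$ cannot restore the approximation. Every admissible diagonal gives a latent field that generates $P$ through the kernel $\mathcal B_r$. By data processing, under the hypotheses of Theorem 2, each such field is at extensive relative entropy from every Gaussian distribution.

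Second, matching moments does not suffice. If a Gaussian input distribution $Q$ has the same means and covariances as $P$, its entropy is smaller than that of $P$ by exactly $\mathrm{KL}(Q\|P)$. Under the same hypotheses, this deficit is extensive.

Third, the good covariance fits reported in [1] are compatible with these results. At weak coupling the least error per spin is only of order $\beta^8$, and the test that detects it involves the shape of the local field distribution. Theorem 3 also shows that the logistic link has the optimal order, and that the hard threshold does not. In contrast with these one-step models, an iterative algorithm can sample the SK model at high temperature with Hamming error $o(N)$ [20].

The assumption on $\omega$ cannot simply be removed. At zero field, a system of disjoint coupled pairs is exactly a dichotomized Gaussian, although $\operatorname{tr}J^2$ can be extensive. I have not characterized the bounded degree models that admit a Gaussian input. The constant in Theorem 2 comes from compactness and is not explicit, and I do not prove that the exponent in Theorem 3(c) is attained.

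## Appendix A. Regular Gaussian inputs

This appendix proves Lemma 4.

For (a), McDiarmid's bound gives $\log\mathrm E(e^{\lambda(\Psi-\mathrm E(\Psi|g))}\mid g)\le\lambda^2N/8$. Coupling the spins shows that $\mathrm E(\Psi\mid g)$ is $\frac12L\sqrt N$-Lipschitz in $g$. Gaussian concentration therefore adds at most $\lambda^2KL^2N/8$ to the logarithmic moment generating function. Chernoff's bound gives the claim.

For (b), write $u_i-\mathrm Eu_i=X+Y$, where
$$X=\sum_jJ_{ij}\big(f_j(g_j)-\mathrm Ef_j(g_j)\big),\qquad Y=\sum_jJ_{ij}\big(s_j-f_j(g_j)\big).$$
Fix real $t,t'$. The implied constants below depend only on $t,t',B,K,L$.

Given $g$, the variable $Y$ is a sum of independent centered terms bounded by $2\omega$. Its variance is $V=\sum_jJ_{ij}^2(1-f_j(g_j)^2)\le B^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}V\le4KL^2B^2\omega^2$. Thus, in $L^1$,
$$\mathrm E(e^{\mathrm itY}\mid g)=e^{-t^2\mathrm EV/2}+O(\omega). \tag{14}$$

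For the remaining part I use the second order Poincaré argument of [21]. Regard $F=t'g_i+tX$ as a function of a standard Gaussian vector $\xi$. Its gradient has norm $O(1)$. Its Hessian has operator norm $O(\omega)$, since in the variables $g$ it is $\operatorname{diag}(tJ_{ij}f_j'')$.

With $\xi'$ an independent copy of $\xi$, put
$$R(\xi)=\int_0^1\mathrm E_{\xi'}\,\nabla F(\xi)^\top\nabla F\big(v\xi+\sqrt{1-v^2}\,\xi'\big)\,dv.$$
Gaussian integration by parts gives $\mathrm E[F\psi(F)]=\mathrm E[R\psi'(F)]$ for smooth $\psi$ with bounded derivative. In particular $\mathrm ER=\operatorname{Var}F$. Also $|\nabla R|=O(\omega)$, so $\operatorname{Var}R=O(\omega^2)$.

The characteristic function $\phi$ of $F$ therefore satisfies $\phi'(\lambda)=-\lambda\operatorname{Var}(F)\phi(\lambda)+O(\omega)$ on $[0,1]$. Hence $\mathrm Ee^{\mathrm iF}=e^{-\operatorname{Var}F/2}+O(\omega)$.

Together with (14), this shows that the centered pair $(g_i,u_i-\mathrm Eu_i)$ has the required Gaussian characteristic function up to $O(\omega)$. Its covariance is bounded in terms of $B,K,L$. Along any sequence with $\omega\to0$, we can thus extract a subsequence on which the covariance converges. Lévy's continuity theorem then gives convergence in bounded Lipschitz distance, which is invariant under translations. This proves the uniform statement. ∎

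## Appendix B. A Cox distribution accurate to eighth order

I prove a deterministic statement, which gives Theorem 3(a) on taking $\alpha=3\beta$.

*Let $h=0$ and $\|J\|\le\alpha\le1/12$, with $\alpha>0$. Put $\tilde J=J+2\alpha\,\mathrm{Id}$. The Cox distribution with $\mu=0$ and $\Sigma^{-1}=\tilde J^{-1}-(1-2\alpha)\mathrm{Id}$ satisfies $\mathrm{KL}(Q\|P)\le C\alpha^8N$.*

This covariance has the form of the variational Cox solution of [1], with all its parameters $d_i$ set to $1-2\alpha$.

### The likelihood ratio

Put $\psi(t)=(1-2\alpha)t^2/2-\log\cosh t$. Completing the square gives
$$\frac{Q(s)}{P(s)}\propto e^{U(\tilde Js)},\qquad U(x)=\log\mathrm E_{r\sim\mathcal N(x,\tilde J)}\,e^{\sum_j\psi(r_j)}.$$
Let $\mathrm E_x$ refer to the law $\mathcal N(x,\tilde J)$ tilted by $e^{\sum_j\psi(r_j)}$, and let $y=\mathrm E_xr$. Differentiation gives
$$y=x+\tilde J\nabla U(x),\qquad \nabla^2U=\operatorname{diag}\big(\mathrm E_x\psi''(r_j)\big)+\operatorname{Cov}_x\big(\psi'(r)\big).$$

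Here $\psi''=\tanh^2-2\alpha$ takes values in $[-1,1]$, and $\alpha\,\mathrm{Id}\preceq\tilde J\preceq3\alpha\,\mathrm{Id}$. By the Brascamp–Lieb and Cramér–Rao inequalities, the tilted law has Poincaré constant at most $4\alpha$, and
$$(\tilde J^{-1}+\mathrm{Id})^{-1}\preceq\operatorname{Cov}_x(r)\preceq(\tilde J^{-1}-\mathrm{Id})^{-1}.$$
Consequently $\operatorname{Var}_xr_j=2\alpha+O(\alpha^2)$ and $\mathrm E_x(r_j-y_j)^4\le C\alpha^2$. The Jacobian of $x\mapsto y$ is $\operatorname{Cov}_x(r)\tilde J^{-1}$, which has norm at most $4$.

Put $e_j(x)=\alpha^2+\min(1,y_j^2)$. From $\tanh^2t=t^2+O(t^4)$ and the boundedness of $\psi''$,
$$|\mathrm E_x\psi''(r_j)|\le Ce_j,\qquad \mathrm E_x\psi''(r_j)^2\le C\big(\alpha^2+\min(1,y_j^4)\big).$$
The Poincaré inequality gives $\operatorname{Cov}_x(\psi'(r))\preceq4\alpha\operatorname{diag}(\mathrm E_x\psi''(r_j)^2)\preceq4\alpha\,\mathrm{Id}$. Since $|Ma|^2\le\|M\|\,a^\top Ma$ for positive semidefinite $M$, we obtain for every vector $a$
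$$|\nabla^2U\,a|^2\le C\sum_je_j^2a_j^2,\qquad |a^\top\nabla^2U\,a|\le C\sum_je_ja_j^2. \tag{15}$$

### Bounding the gradient

Fix $x$, and put $R=\sum_j(\alpha^6+x_j^6)$ and $v(t)=\nabla U(tx)$ for $t\in[0,1]$. The function $U$ is even, so $v(0)=0$. With $w=\tilde Jv(t)$,
$$e_j(tx)^2\le C\big(\alpha^4+x_j^4+\min(1,w_j^4)\big).$$
Moreover, $x_j^2\min(1,w_j^4)\le x_j^6+w_j^2$. So (15) gives $|v'(t)|^2\le C(R+|v(t)|^2)$. By Gronwall's inequality, and then the preceding display at $t=1$,
$$|\nabla U(x)|^2\le CR,\qquad\sum_je_j(x)^2\le CR/\alpha^2. \tag{16}$$

Now take $x=\tilde Js$ and $W(s)=U(\tilde Js)$. Reversing a spin moves $x$ by at most $6\alpha$. Along this segment $y$ moves by $O(\alpha)$, so each $e_j$ changes by at most a constant factor. Taylor's formula and (15) give
$$W(s^i)-W(s)=-2s_i\big(\tilde J\nabla U(x)\big)_i+O\Big(\sum_j\tilde J_{ij}^2e_j(x)\Big).$$
The matrix $(\tilde J_{ij}^2)$ has row sums, and hence norm, at most $9\alpha^2$. By (16),
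$$\sum_i\big(W(s^i)-W(s)\big)^2\le C\alpha^2R.$$

Finally, $\|\Sigma\|\le1$. Hoeffding's lemma and Gaussian concentration give $\mathrm E_Qe^{a^\top s}\le e^{|a|^2}$ for all $a$. Since $|\tilde J_j|\le3\alpha$, it follows that $\mathrm E_Qx_j^6\le C\alpha^6$. Thus $\mathrm E_QR\le C\alpha^6N$, and (9) concludes the proof. ∎

## Appendix C. The dichotomized Gaussian

This appendix proves Theorem 3(c).

### A one-dimensional estimate

*Let $(G,X)$ be jointly Gaussian, with $|\mathrm EX|\le1$ and $\operatorname{Var}X\in[0.1,180]$. For sufficiently small $\beta$ and every real $t$,*
$$\sup_{\varphi\in\Phi}\mathrm E\big[(\operatorname{sign}(G-t)-\tanh\beta X)\varphi(X)\big]\ge c\beta^3. \tag{17}$$

Suppose instead that the left side is $o(\beta^3)$ along a sequence with $\beta\to0$. The function $\mathrm E(\operatorname{sign}(G-t)\mid X=x)$ is either a step with values $\pm1$, or has the form $\operatorname{erf}(ax+a')$. It is monotone and tends weakly to zero. By Helly's theorem it is eventually of the second form, with $a,a'\to0$.

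Put $\lambda=\max(|a|,|a'|,\beta)$. Up to an error $O(\lambda^5(1+|x|^5))$, its difference from $\tanh\beta x$ is the polynomial
$$\frac2{\sqrt\pi}\Big(ax+a'-\frac{(ax+a')^3}3\Big)-\beta x+\frac{\beta^3x^3}3.$$
The expression $\sup_{\varphi\in\Phi}\mathrm E[p(X)\varphi(X)]$ is a norm on cubic polynomials $p$. By compactness, it bounds their coefficients uniformly over the admissible laws of $X$. So all coefficients above are $o(\beta^3)+O(\lambda^5)$.

The constant and linear coefficients give $a'=O(\lambda^3)$ and $a=\frac{\sqrt\pi}2\beta+O(\lambda^3)$. Hence $\lambda=O(\beta)$. The cubic coefficient is then $\frac13(1-\frac\pi4)\beta^3+o(\beta^3)$, a contradiction.

### The lower bound

Keep the notation and the value of $\delta$ from Section 5. By (12), it suffices to prove $\chi_k\ge c\beta^6$, so we may assume $\chi_k\le\beta^6$. All unmarked expectations below are under $Q_k^-$.

For small $\beta$ and large $N$, (11) and (13) give $\sum_i\mathrm E(1-\cos x_i)\ge0.3N$. Since $|x|^2\le9N$, at most $0.05N$ sites have $\mathrm Ex_i^2>180$, and they contribute at most $0.1N$ to this sum. The sites with $\mathrm Ex_i^2<0.2$ also contribute at most $0.1N$. Thus at least $0.05N$ sites have $\mathrm Ex_i^2\in[0.2,180]$. By (13), at least $0.04N$ of them also have $(\mathrm Ex_i)^2\le0.1$.

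At these sites, the Gaussian pair associated with $(g_i,x_i)$ satisfies the hypotheses of (17). By the construction in Lemma 3, the link $f_i^-$ is within $3\delta$ of some function $\operatorname{sign}(\cdot-t_i)$ in $L^1(\mathcal N(0,1))$. Choose $\varphi_i\in\Phi$ achieving at least half the bound (17) at these sites, and put $\varphi_i=0$ elsewhere. The statistic
$$T=\frac1N\sum_i(s_i-\tanh\beta x_i)\varphi_i(x_i)$$
has mean zero under $P$. By Lemma 4(b), its mean under $Q_k^-$ is at least $0.04\,(c\beta^3/2-3\delta-o(1))$. Since $\delta=O(\beta^8)$, (13) gives $\chi_k\ge c'\beta^6$. ∎
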